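# MOST INFORMATIVE POLYNOMIAL COMPONENTS OF NORMAL VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how much can be gained over principal component analysis when the components are polynomials and the link functions are unrestricted. For every normal vector, the best $d$ components of degree at most $D$, fitted one at a time, explain the same variation as the first $\lceil dD^{2/3}\rceil$ principal components (PCs), up to absolute constant factors. Fitted jointly, they explain no more than $O(dD)$ PCs; for $d\ge2$ the exact power of $D$ in the joint case is left open. We also treat data whose coordinates are polynomials of degree at most $q$ in latent normal variables. For such data, $d$ linear components fitted jointly can replace at most $C_qd^q$ PCs, and this order is attained. Fitted one at a time, they improve on $d$ PCs by at most a factor depending on $q$. All bounds concern population quantities, and their constants depend on neither the observed nor the latent dimension.

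*Key words and phrases:* Autoencoder, dimension reduction, Gaussian polynomial, kernel PCA, most informative component, projection pursuit.

## 1. Introduction

Principal component analysis (PCA), which goes back to Pearson (1901), is linear in two ways: the components are linear in the data, and the data are reconstructed linearly from the components. Principal curves (Hastie and Stuetzle (1989)), autoassociative networks (Kramer (1991)) and kernel PCA (Schölkopf, Smola, and Müller (1998)) allow nonlinear components. Jing, Lei, and Xia (2014, JLX hereafter) kept the components linear, for ease of interpretation, and reconstructed the data by conditional expectation. Their most informative components (MICs) agree with the PCs for normal data, and explain more than the PCs in examples built from polynomials of normal variables.

Their criterion puts all these methods on one scale, and it raises two questions. How much is given up by insisting on linear components? How far can linear components with nonlinear links improve on PCA? The difficulty in both is that a real number has infinitely many digits. One component can label the cells of a fine partition, and an unrestricted link can read the label. Polynomials of high degree can imitate such a labeling, so it is not evident that any bound independent of the dimension exists.

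We answer the first question for normal data and polynomial components, which include the components of kernel PCA with a polynomial kernel. When the components are fitted one at a time, as in JLX, each component of degree $D$ is worth $D^{2/3}$ PCs, up to constant factors (Theorem 1). We answer the second, in the worst case and up to constants depending on $q$, for data generated from normal variables by polynomials of degree $q$ (Theorem 3). Here the joint and the one-at-a-time definitions of MICs behave very differently, although their linear analogues coincide. The proof rests on a dimension-free bound for the information in any system of Gaussian polynomials (Theorem 2). All proofs are in the Appendix.

## 2. Definition of the Most Informative Polynomial Components

Let $X$ be a $p\times1$ random vector with mean zero, whose covariance matrix has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p\ge0$. Put $\lambda_j=0$ for $j>p$. The variation explained by the first $\lceil t\rceil$ PCs is
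$$\Lambda(t)=\lambda_1+\cdots+\lambda_{\lceil t\rceil},\qquad t>0,$$
and $\Lambda(at)\le\lceil a\rceil\Lambda(t)$. We write $\xi_j$ for the $j$th PC scaled to have variance one, omitting those with $\lambda_j=0$. Throughout, $c$ and $C$ are positive absolute constants, $c_q$ and $C_q$ depend only on $q$, and their values may change from line to line.

Let $Y=(Y_1,\ldots,Y_d)$ be any components. Following JLX, we can fit them jointly, and the variation explained is then
$$T(Y)=E\|E(X|Y)\|^2=E\|X\|^2-E\|X-E(X|Y)\|^2 .$$
We can also fit them one at a time, by
$$R_0=X,\qquad R_k=R_{k-1}-E(R_{k-1}|Y_k). \tag{2.1}$$
The cumulative variation explained is then
$$S(Y)=\sum_{k=1}^dE\|E(R_{k-1}|Y_k)\|^2=E\|X\|^2-E\|R_d\|^2 .$$
Since $X-R_d$ is a function of $Y$, we have $S(Y)\le T(Y)$, with equality if $d=1$.

JLX take $Y_k=\beta_k^\top X$. We allow $Y_k=f_k(X)$, where $f_k$ is any real polynomial of degree at most $D$, and write $S^*(d,D)$ for the supremum of $S(Y)$ over these choices. The coefficients are unrestricted, and the links need only be measurable.

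**Theorem 1.** *If $X$ is normal, of any dimension and with any covariance matrix, then for all positive integers $d$ and $D$,*
$$c\,\Lambda(dD^{2/3})\le S^*(d,D)\le C\,\Lambda(dD^{2/3}).$$

The upper bound holds however the components are chosen, in particular when they are chosen greedily. The lower bound concerns the best sequence.

**Example 1.** If $X\sim N(0,I_p)$, then $S^*(d,D)$ has order $\min(p,dD^{2/3})$. A single polynomial that explains a proportion $\alpha$ of the variation must therefore have degree at least $c(\alpha p)^{3/2}$, and degree $\lceil p^{3/2}\rceil$ suffices for a proportion $c$. If $X$ is normal with $\lambda_j=j^{-a}$ for a fixed $0\le a<1$, and $p\ge dD^{2/3}$, the gain over $d$ PCs is a factor of order $D^{2(1-a)/3}$.

## 3. Connection with Other Approaches

The components of kernel PCA with kernel $(1+x^\top x')^D$ are polynomials of degree at most $D$. So are the codes of a network with $l$ squaring layers, where $D=2^l$. Our upper bounds apply to such components once they are trained, whatever decoder is used. Some restriction on the components is necessary; see Kacewicz and Wasilkowski (1986) on the power of continuous nonlinear information.

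Litvak and Tikhomirov (2018) and Gao, Ji, and Liu (2026) showed that PCA is nearly optimal for normal data under a different nonlinearity, in which the retained coordinates depend on the observation. Conde Mendes et al. (2026) analyzed a model in which nonlinear autoencoders find structure that PCA misses. Pottier, Lesueur, and Thorin (2026) compared linear and nonlinear encoders under a nonlinear decoder. For the regularity of the distribution of a polynomial map, see Bogachev, Kosov, and Zelenov (2018) and Kosov and Zhukova (2026). We know of no earlier determination of the order $D^{2/3}$ in Theorem 1 or of the order $d^q$ in Theorem 3.

Several of our tools are borrowed. Counting the roots of a polynomial along a circle of normal vectors is the method of Kane (2011), and Lemma 2 is a version of his surface area bound in higher codimension. Proposition 2 combines random coding (Shannon (1959)) with the growth of Chebyshev polynomials at the end of their interval, as used by Nisan and Szegedy (1994). Lemma 1 uses the energy identity of projection pursuit (Jones (1987)).

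Geometrically, an upper bound on $T(Y)$ says that typical level sets of $Y$ are spread out. Gromov (2003) proved that a continuous map has one large level set, but most can be small (Alpert and Guth (2015)). Klartag (2018) proved lower bounds for all level sets of a holomorphic map, using a martingale confined to the level set. Lemma 4 applies this idea to the complexified level sets of real polynomials.

## 4. Information in a Single Polynomial

From now on, $G\sim N(0,I_n)$, with $n$ arbitrary.

**Proposition 1.** *For every polynomial $f$ of degree at most $D$,*
$$E\|E\{G|f(G)\}\|^2\le CD^{2/3}.$$

**Proposition 2.** *For all $n,D\ge1$ there is a polynomial $f$ of degree at most $D$ with*
$$E\|E\{G|f(G)\}\|^2\ge c\min(n,D^{2/3}).$$

The exponent has the following informal explanation. To explain variation $K$, the component must distinguish about $e^K$ cells. A circle of normal vectors passes through at least about $K^{1/2}$ of them. On each, the polynomial must be constant to within $e^{-K}$, which costs degree $K$. The total degree is thus $K^{3/2}$.

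The next lemma passes from one component to $d$ components. It does not need normality.

**Lemma 1.** *If $\sum_jE\{E(\xi_j|Y_k)\}^2\le K$ for each $k=1,\ldots,d$, where $K>0$, then $S(Y)\le5\Lambda(dK)$.*

## 5. Information in Several Polynomials

Components that are uninformative separately can be informative together, so joint fitting needs another argument. We give it for nonlinear targets as well.

**Proposition 3.** *Let $F=(f_1,\ldots,f_d)$, where $f_k$ is a polynomial of degree at most $D_k\ge1$, and put $N=D_1+\cdots+D_d$. For any finite orthonormal family of polynomials $\xi_j(G)$ of degree at most $q$,*
$$\sum_jE\big[E\{\xi_j|F(G)\}\big]^2\le C_qN^q .$$

We say that $X$ has *latent degree $q$* if each of its coordinates is a polynomial of degree at most $q$ in $G$. Normal vectors have latent degree one. Example 2 of JLX has latent degree two, as does their Example 1 with a normal error. The learning of such models was studied by Chen et al. (2022).

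**Theorem 2.** *Suppose $X$ has latent degree $q$, and $Y=F(G)$ with $F$ and $N$ as in Proposition 3. Then $T(Y)\le\Lambda(C_qN^q)$.*

Proposition 3 of JLX shows that MICs give no gain over PCs for elliptical distributions. The counterpart for polynomial components is as follows.

**Corollary 1.** *If $X$ is elliptically distributed with finite variance, and $Y_1,\ldots,Y_d$ are polynomials in $X$ of degree at most $D$, then $T(Y)\le\Lambda(CdD)$.*

**Remark 1.** For normal $X$, the supremum of $T(Y)$ thus lies between $c\Lambda(dD^{2/3})$ and $\Lambda(CdD)$. For fixed $D$ the two bounds have the same order, and for $d=1$ the lower one is the true order. We have not determined the power of $D$ for joint fitting when $d\ge2$.

## 6. Proportions of Variation Explained by Linear Components

We return to the MICs of JLX.

**Theorem 3.** *Suppose $X$ has latent degree $q$, and let $Y=B^\top X$ for any $p\times d$ matrix $B$. Then*
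$$S(Y)\le C_q\Lambda(d),\qquad T(Y)\le\Lambda(C_qd^q).$$
*For all $d$ and $q$, there are such $X$ and $B$ with $\mathrm{Var}(X)=I_p$ and $T(Y)=p\ge d^q/q!$.*

**Example 2.** Let $n=d$, and let $X$ list the orthonormal Hermite polynomials in $G$ of degrees $1,\ldots,q$. Then $p=\binom{d+q}{q}-1\ge d^q/q!$ and $\mathrm{Var}(X)=I_p$. The $d$ coordinates of degree one determine $X$, so $d$ jointly fitted MICs explain all the variation. The first $d$ PCs explain the proportion $d/p$. By Theorem 3, $d$ MICs fitted one at a time explain at most the proportion $C_qd/p$. For fixed $q\ge2$, this tends to zero as $d$ grows.

## 7. Conclusion

For normal data and one-at-a-time fitting, allowing components of degree $D$ amounts, up to constant factors, to multiplying the number of PCs by $D^{2/3}$. For data of fixed latent degree, linear components can improve on PCA by an unbounded factor when fitted jointly, but not when fitted by (2.1).

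The power of $D$ for joint fitting remains open. Our lower bound is an existence result, and the estimation of informative polynomial components from a sample is not addressed here.

## Appendix: Proofs

We use the following known results. Here $G'$ is an independent copy of $G$, and $0\le\rho\le1$.

(F1) (Nelson (1973)) For every Borel set $A$,
$$\Pr\{G\in A,\ \rho G+(1-\rho^2)^{1/2}G'\in A\}\le\Pr(G\in A)^{2/(1+\rho)}.$$

(F2) (Gross (1975)) If $V$ is independent of $G'$, the Kullback-Leibler divergence of $\rho V+(1-\rho^2)^{1/2}G'$ from $N(0,I)$ is at most $\rho^2$ times that of $V$.

(F3) (Janson (1997, Chapters 5 and 6)) If $P$ has degree at most $q$ and $EP^2(G)=1$, then $E\exp(c_q|P(G)|^{2/q})\le2$ and $E|P(G)|^{2/q}\ge c_q$.

(F4) (Carbery and Wright (2001)) If $P$ has degree at most $D$ and $EP^2(G)\ge1$, then $\Pr\{|P(G)|\le\epsilon\}\le CD\epsilon^{1/D}$.

(F5) (Cheng, Li, and Yau (1984)) On a complete minimal submanifold of Euclidean space of real dimension $m$, the transition density of Brownian motion from $z_0$ to $z$ in time $t$ is at most $(2\pi t)^{-m/2}\exp\{-\|z-z_0\|^2/(2t)\}$. Complex submanifolds are minimal.

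Write $G_\theta=G\cos\theta+G'\sin\theta$. This process is stationary in $\theta$. The modulus of a nonzero trigonometric polynomial of degree at most $D$ is a constant times a product of at most $2D$ factors $|e^{i\theta}-\zeta_j|$. By reflecting roots in the unit circle we can take $|\zeta_j|\le1$. Since $|e^{i\theta}-r|\ge(1+r)|\sin(\theta/2)|$ for $r\ge0$,
$$|e^{i\theta}-\zeta|\ge(1+|\zeta|)\,|\theta-\arg\zeta|/\pi\qquad\text{when }|\theta-\arg\zeta|\le\pi. \tag{A.1}$$

**Proof of Proposition 1.** We may assume that $f$ is not constant, so $Y=f(G)$ has a continuous distribution. Let $e(y)$ be a unit vector in the direction of $E(G|Y=y)$, and put $\ell=e(Y)^\top G$. Then $\|E(G|Y)\|=E(\ell|Y)\le E(\ell_+|Y)$, so it is enough to show that $E\ell_+^2\le CD^{2/3}$.

Let $\phi(\theta)=f(G_\theta)$. This is a trigonometric polynomial of degree at most $D$, and $\phi'(0)\ne0$ almost surely.

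*Step 1.* For any function $w\ge0$ and any $L>0$,
$$E\{w(Y)|\phi'(0)|1(\ell\ge L)\}\le\frac D\pi e^{-L^2/2}\int w(y)dy. \tag{A.2}$$
Indeed, by stationarity the left side equals
$$\frac1{2\pi}E\int_0^{2\pi}w(\phi(\theta))\,|\phi'(\theta)|\,1\{e(\phi(\theta))^\top G_\theta\ge L\}d\theta .$$
Substitute $y=\phi(\theta)$. Each $y$ has at most $2D$ preimages. At each of them, the indicator is at most that of the event $\{e(y)^\top G\}^2+\{e(y)^\top G'\}^2\ge L^2$. For fixed $y$ this event has probability $e^{-L^2/2}$, which gives (A.2).

*Step 2.* For $0<s\le1$, let
$$\Xi=\log\frac{\min_{\pm}\max_{0\le h\le s}|\phi'(\pm h)|}{|\phi'(0)|}\ge0 .$$
We claim that
$$E\,\Xi\le10Ds. \tag{A.3}$$
Factor $|\phi'|$ as above, and put $a_j=|1-\zeta_j|\le2$ and $v_j=(e^{ih}-1)/(1-\zeta_j)$. Then $\log|\phi'(h)/\phi'(0)|=\sum_j\log|1+v_j|$. Let $|h|\le s$. If $a_j\le s$, the $j$th term is at most $2+\log(s/a_j)$. If $a_j>s$, it is at most
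$$\mathrm{Re}\,v_j+\frac{|v_j|^2}2\le h\,\mathrm{Re}\frac{i}{1-\zeta_j}+\frac{2s^2}{a_j^2}.$$
The terms linear in $h$ have a nonpositive sum on one of the two sides of zero. Hence $\Xi\le\sum_j\kappa(a_j/s)$, where $\kappa(x)=2+\log(1/x)$ for $x\le1$ and $\kappa(x)=2/x^2$ for $x>1$. The function $\kappa$ is decreasing, with $\int_0^\infty\kappa=5$.

Moving the base point from $0$ to $\theta$ replaces $a_j$ by $|e^{i\theta}-\zeta_j|$. By (A.1), the average over $\theta$ of each $\kappa(a_j/s)$ is at most $5s$. There are at most $2D$ terms, so stationarity gives (A.3).

*Step 3.* Let $K\ge1$, and let $M$ be an even integer with $e^K\le M\le2e^K$. Take points $y_1<\cdots<y_{M-1}$ that divide the line into $M$ intervals of equal probability for $Y$, and put $r(y)=\min_j|y-y_j|$. By (F1) with $\rho=\cos s$, the probability that $\phi(0)$ and $\phi(s)$ lie in the same interval is at most
$$M^{1-2/(1+\cos s)}=M^{-\tan^2(s/2)}\le e^{-Ks^2/4}.$$
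The same holds for $\phi(-s)$. If neither $\phi(s)$ nor $\phi(-s)$ lies in the interval of $\phi(0)$, then $r(Y)\le\min_\pm|\phi(\pm s)-\phi(0)|\le e^\Xi|\phi'(0)|$. By (A.3) and Markov's inequality,
$$\Pr\{r(Y)>e^K|\phi'(0)|\}\le2e^{-Ks^2/4}+10Ds/K. \tag{A.4}$$

*Step 4.* Let $\sigma^2=\mathrm{Var}(Y)$. Applying (F4) to each $(f-y_j)/\sigma$ gives $\Pr\{r(Y)<\sigma M^{-2D}\}\le CD/M$. Since $y_{M/2}$ is a median, it is within $\sigma$ of the mean, so $\Pr\{r(Y)>\sigma M\}\le2/M^2$.

Take $w=1/r$ on the set $\{\sigma M^{-2D}\le r\le\sigma M\}$, and $w=0$ elsewhere. Then $\int w\le6MD\log M$. Outside these two exceptional events and the one in (A.4), we have $w(Y)|\phi'(0)|\ge e^{-K}$. Thus (A.2) with $L^2=8K$ gives
$$\Pr(\ell_+^2\ge8K)\le2e^{-Ks^2/4}+10Ds/K+CD^2e^{-K}.$$
For $u\ge1$, choose $K=uD^{2/3}$ and $s=(uD)^{-1/3}$. Since $D^2e^{-K}=u^{-3}K^3e^{-K}$, we get
$$\Pr(\ell_+^2\ge8uD^{2/3})\le2e^{-u^{1/3}/4}+10u^{-4/3}+Cu^{-3}.$$
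Integration over $u$ completes the proof.

**Proof of Proposition 2.** Let $M$ be a large integer, and define $L$ by $M\bar\Phi(L)=1$, where $\bar\Phi$ is the standard normal upper tail. As $M\to\infty$, we have $L^2\sim2\log M$, and $M\bar\Phi(L+x/L)\to e^{-x}$ for fixed $x$. Put $\delta=0.01$ and $k=\lceil4L^2/\delta^2\rceil$. We construct a polynomial in $k$ variables, of degree at most $CL^3$, that explains variation at least $L^2/48$.

Let $I_0=[-2L,L-\delta/L]$ and $I_1=[L,L+1/(\delta L)]$. There is a polynomial $\chi$ of degree at most $CL^3$ with
$$|\chi|\le\frac1{8M^2}\ \text{ on }I_0,\qquad|\chi-1|\le\frac1{8M^2}\ \text{ on }I_1. \tag{A.5}$$
It is a composition of three maps. The increasing affine map of $I_0$ onto $[-1,1]$ sends $I_1$ into $[1+c/L^2,1+C/L^2]$. The Chebyshev polynomial of degree $\lceil L\rceil$ preserves $[-1,1]$, and equals $\cosh(\lceil L\rceil\,\mathrm{arccosh}\,x)$ for $x\geq 1$. It therefore sends the image of $I_1$ into $[1+c',C']$, for absolute constants $c'>0$ and $C'$. Finally, take the Bernstein polynomial of degree $r$, on $[-1,C']$, of the unit step at $1+c'/2$. By Hoeffding's inequality its error on $[-1,1]\cup[1+c',C']$ is at most $e^{-cr}$. Thus some $r\le CL^2$ gives (A.5).

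Let $G,a_1,\ldots,a_M$ be independent $N(0,I_k)$, and define
$$z_j=\frac{a_j^\top G}{2\sqrt k}\Big(3-\frac{\|G\|^2}k\Big),\qquad f(G)=\sum_{j=1}^M(M+j)\chi(z_j).$$
For fixed $a_1,\ldots,a_M$, this is a polynomial of degree at most $CL^3$.

The variables $\eta_j=a_j^\top G/\|G\|$ are independent $N(0,1)$, and are independent of $G$. With $v=\|G\|/\sqrt k$, we have $z_j=\omega\eta_j$, where
$$0\le1-\omega=(v-1)^2(v+2)/2\le(v^2-1)^2 .$$
Hence $E(1-\omega)\le2/k$. Let $\mathcal A$ be the event that $1-\omega\le\delta/(2L^2)$ and that every $\eta_j$ lies in $I_0\cup[L+\delta/L,L+1/(\delta L)]$. Then
$$\limsup_{M\to\infty}\Pr(\mathcal A^c)\le\delta+(e^\delta-e^{-\delta})+e^{-1/\delta}<0.04 .$$
On $\mathcal A$, we have $z_j\in I_1$ if $\eta_j>L$, and $z_j\in I_0$ otherwise. So $f(G)$ is within $1/4$ of $\sum_{j:\eta_j>L}(M+j)$.

Define $\hat G=a_j$ if $|f(G)-M-j|<1/2$ for some $1\le j\le M$, and $\hat G=0$ otherwise. On $\mathcal A$, we have $\hat G^\top G\ge L\|G\|$ if exactly one $\eta_j$ exceeds $L$, and $\hat G=0$ in all other cases. Exactly one exceedance has probability $(1-1/M)^{M-1}\ge e^{-1}$. Off $\mathcal A$, we have $\hat G^\top G\ge-\|G\|\max_j|\eta_j|$. Both $\|G\|/\sqrt k$ and $\max_j|\eta_j|/L$ tend to one in mean square, and $e^{-1}-0.08>1/4$. Hence, for large $M$,
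$$E(\hat G^\top G)\ge L\sqrt k/4 .$$
Since $E\exp(\|a_j\|^2/4)=2^{k/2}$, we also have $E\|\hat G\|^2\le E\max_j\|a_j\|^2\le4\log M+2k\le3k$. By the Cauchy-Schwarz inequality,
$$E\|E\{G|a_1,\ldots,a_M,f(G)\}\|^2\ge L^2/48 .$$
Some fixed choice of $a_1,\ldots,a_M$ achieves this bound.

If $\min(n,D^{2/3})$ exceeds a large constant, take the largest $M$ for which $k\le n$ and $CL^3\le D$. The ratio of successive values of $L$ tends to one, so $L^2\ge c\min(n,D^{2/3})$. Otherwise take $f$ to be the first coordinate.

**Proof of Lemma 1.** Let $m=\lceil dK\rceil$. Let $X'$ and $g_k$ be the projections of $X$ and $E(R_{k-1}|Y_k)$ on the eigenvectors with index greater than $m$. The recursion (2.1) acts separately on each coordinate in the eigenbasis. Hence $S(Y)\le\Lambda(dK)+S'$, where
$$S'=\sum_kE\|g_k\|^2=E\|X'\|^2-E\Big\|X'-\sum_kg_k\Big\|^2\le2\sum_kE(g_k^\top X').$$
Now $g_k$ is a function of $Y_k$, and $E\|E(X'|Y_k)\|^2\le K\lambda_{m+1}$. The Cauchy-Schwarz inequality gives $S'\le2(dK\lambda_{m+1}S')^{1/2}$. Thus $S'\le4dK\lambda_{m+1}\le4\Lambda(dK)$.

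**Proof of Theorem 1.** The $\xi_j$ form a standard normal vector, and the polynomials of degree at most $D$ in $X$ are exactly those in $(\xi_j)$. The upper bound follows from Proposition 1 and Lemma 1.

For the lower bound, divide the $\xi_j$ into consecutive blocks of size $\lceil D^{2/3}\rceil$, the last possibly shorter. For a block $\xi$ of size $n$, Proposition 2 gives a polynomial $f$ such that the covariance matrix $H$ of $E\{\xi|f(\xi)\}$ has trace at least $cn$. Replacing $f(\xi)$ by $f(O\xi)$, with $O$ orthogonal, replaces $H$ by $O^\top HO$. The average of this matrix over $O$ is $n^{-1}\mathrm{tr}(H)I_n$. So some $O$ gives a component that explains at least $c$ times the sum of the $\lambda_j$ in the block.

Use one such component for each of the first $d$ blocks, and constants if the blocks run out. These components are independent, so $E(R_{k-1}|Y_k)=E(X|Y_k)$, and their contributions add.

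To prove Proposition 3, we need a reduction and four lemmas. Replace $F(x)$ by $F_\epsilon(x,x')=F(x)+\epsilon x'$, where $x'$ consists of $d$ new standard normal variables. Let $\xi=(\xi_j)$. For bounded continuous $g$, we have $E\|\xi-g(F_\epsilon)\|^2\to E\|\xi-g(F)\|^2$ as $\epsilon\to0$. Such $g$ are dense in $L^2$, so
$$E\|E(\xi|F)\|^2\le\liminf_{\epsilon\to0}E\|E(\xi|F_\epsilon)\|^2 .$$
It is therefore enough to treat $F_\epsilon$. We rename it $F$, and let $n>d$ be its total number of variables.

Extend $F$ to $\mathbb C^n$, and put
$$J(z)=\det\{F'(z)F'(z)^*\}^{1/2},\qquad\Delta=D_1\cdots D_d .$$
By the Cauchy-Binet formula, $J$ is the norm of the vector of $d\times d$ minors of $F'$. These are polynomials of degree at most $N$, and one of them equals $\epsilon^d$. Thus $\log J$ is smooth, plurisubharmonic and bounded below, and its derivatives grow at most polynomially.

Fix $b\ge0$. Let $Z_0$ be a real random vector whose density with respect to $N(0,I_n)$ is at most $e^b$. Let $W_t$ be an independent Brownian motion in $\mathbb C^n$, whose real and imaginary parts are independent standard Brownian motions. Put
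$$Y=F(Z_0),\qquad V_t=Z_0+\mathrm{Re}\,W_t .$$
We write $h$ for differential entropy.

**Lemma 2.** *Let $H:\mathbb R^m\to\mathbb R^d$ have polynomial coordinates of degrees at most $D_1,\ldots,D_d$, and put $J_H=\det(H'H'^\top)^{1/2}$. If $\zeta\sim N(a,\sigma^2I_m)$ and $w\ge0$, then*
$$E\{w(H(\zeta))J_H(\zeta)\}\le\Delta(2\pi\sigma^2)^{-d/2}\int w(y)dy .$$

**Proof.** By an affine change of variables, take $a=0$ and $\sigma=1$. Let $\zeta_0,\ldots,\zeta_d$ be independent copies of $\zeta$, and put $\Psi(u)=H(\sum_ju_j\zeta_j)$ on the unit sphere $\mathbb S^d$. At each $u$, the vector $\sum_ju_j\zeta_j$ and its derivatives in $d$ orthonormal tangent directions are independent standard normal vectors. Therefore
$$E\int_{\mathbb S^d}w(\Psi)|\det\Psi'|\,du=|\mathbb S^d|\,\kappa_d\,E\{w(H(\zeta))J_H(\zeta)\}.$$
Here $\kappa_d=2^{d/2}\Gamma((d+1)/2)/\sqrt\pi$ is the mean absolute determinant of a $d\times d$ standard normal matrix, and $|\mathbb S^d|\kappa_d=2(2\pi)^{d/2}$. By Bézout's theorem, the system $\Psi(u)=y$, $\|u\|^2=1$ has at most $2\Delta$ nondegenerate solutions. The area formula then bounds the left side by $2\Delta\int w$.

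**Lemma 3.** $E\log J(Z_0+W_6)-E\log J(Z_0)\le CN(1+b)$.

**Proof.** Put $\alpha=1/(4N)$ and $J^*=\max_\theta J(G_\theta)$, the maximum being over real $\theta$. The function $J^2(G_\theta)$ is a positive trigonometric polynomial of degree at most $2N$, so it has at most $4N$ factors. By (A.1),
$$\{J^*/J(G_\theta)\}^\alpha\le\prod_j(\pi/|\theta-\arg\zeta_j|)^{\alpha/2},$$
with distances measured on the circle. By Hölder's inequality, the average of this product is at most $\pi^{-1}\int_0^\pi(\pi/\theta)^{1/2}d\theta=2$. Thus $E\{J^*/J(G)\}^\alpha\le2$.

Since $J(G')\le J^*$ and $G'$ is independent of $G$, this gives the first inequality below. The Cauchy-Schwarz inequality gives the second:
$$EJ^\alpha(G)\,EJ^{-\alpha}(G)\le2,\qquad E(J^*)^{\alpha/2}\le\{2EJ^\alpha(G)\}^{1/2}. \tag{A.6}$$
Let $\eta>0$ satisfy $\sinh^2\eta=6$. Then $G+W_6$ has the distribution of $G_{i\eta}=G\cosh\eta+iG'\sinh\eta$. The maximum principle, applied to the vector of minors, gives $J(G_{i\eta})\le e^{N\eta}J^*$. Jensen's inequality and the bound on the density of $Z_0$ now give
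$$E\log J(Z_0+W_6)\le N\eta+\alpha^{-1}\big[2b+\log\{2EJ^\alpha(G)\}\big],$$
$$-E\log J(Z_0)\le\alpha^{-1}\big[b+\log EJ^{-\alpha}(G)\big].$$
Add these inequalities and use (A.6).

**Lemma 4.** *For every $t>0$,*
$$h(Y|V_t)\le d+\log\Delta+\frac d2\log(2\pi t)+E\log J(Z_0+W_{2t}).$$

**Proof.** For $y\in\mathbb C^d$, let $\mathcal M_y=\{z\in\mathbb C^n:F(z)=y\}$. This is the graph of a polynomial map over $\mathbb C^{n-d}$, and changing $y$ only translates it. With $dA$ denoting its area element, define
$$\varphi(z)=(2\pi t)^{-(n-d)}e^{-\|z\|^2/(2t)},\qquad Q(y|u)=\int_{\mathcal M_y}\frac{\varphi(z-u)}{J(z)}dA(z),\quad u\in\mathbb C^n .$$
We use $Q$ as a trial conditional density for $Y$.

*Step 1.* We first show that
$$\int_{\mathbb R^d}Q(y|u)dy\le\Delta(2\pi t)^{d/2}. \tag{A.7}$$
Regard $H=\mathrm{Im}\,F$ as a map from $\mathbb R^{2n}$ to $\mathbb R^d$. Then $H'H'^\top$ is the average of $F'F'^*$ and its complex conjugate. So $J_H\ge J$, by concavity of $\log\det$.

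Let $\zeta\sim N(u,tI_{2n})$. As a real map, $F$ has coarea factor $J^2$. The coarea formula and Lemma 2 give, for $w\ge0$,
$$(2\pi t)^{-d}\int_{\mathbb C^d}w(\mathrm{Im}\,y)Q(y|u)dy=E\{w(H(\zeta))J(\zeta)\}\le\Delta(2\pi t)^{-d/2}\int w .$$
Hence $\int_{\mathbb R^d}Q(y+iy'|u)dy\le\Delta(2\pi t)^{d/2}$ for almost every $y'\in\mathbb R^d$. Let $y'\to0$ along such values. Fatou's lemma, in the graph coordinates, gives (A.7).

*Step 2.* Let $\Pi(z)$ be the orthogonal projection on the complex subspace $\ker F'(z)$. It is smooth and bounded, so the equation
$$dZ_s=\Pi(Z_s)dW_s,$$
started at $Z_0$, has a unique global solution, and this solution is a martingale. Since $F$ is holomorphic and $\Pi$ is complex linear, Itô's formula has no second-order term. Thus $dF(Z_s)=F'\Pi\,dW_s=0$, and $Z_s$ stays on $\mathcal M_Y$.

The generator of $Z_s$ is half the trace of the real Hessian over the tangent space. As $\mathcal M_Y$ is minimal, this is half its Laplace-Beltrami operator. So $Z_s$ is Brownian motion on $\mathcal M_Y$.

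Put $U=Z_0+W_t$. Then $U-Z_t=\int_0^t(I-\Pi)dW$, and $I-\Pi$ has complex rank $d$. Therefore
$$E\|U-Z_t\|^2=2dt. \tag{A.8}$$
Let $\mathcal F_t$ be the history up to time $t$. By (F5), the conditional density of $Z_{2t}$ given $\mathcal F_t$ is at most $\varphi(z-Z_t)$. Hence
$$Q(Y|U)\ge E\Big\{\frac{\varphi(Z_{2t}-U)}{\varphi(Z_{2t}-Z_t)J(Z_{2t})}\,\Big|\,\mathcal F_t\Big\}.$$
By the martingale property, $\|Z_{2t}-U\|^2-\|Z_{2t}-Z_t\|^2$ has conditional mean $\|Z_t-U\|^2$. Jensen's inequality and (A.8) give
$$-E\log Q(Y|U)\le d+E\log J(Z_{2t}). \tag{A.9}$$

*Step 3.* For $0\le s\le2t$, the function $g_s(z)=E\log J(z+W_{2t-s})$ is plurisubharmonic and solves the backward heat equation. By Itô's formula, the drift of $g_s(Z_s)$ is minus half the trace of the real Hessian of $g_s$ over $\{\ker F'(Z_s)\}^\perp$. This subspace is complex, so the trace is nonnegative. Consequently
$$E\log J(Z_{2t})\le E\log J(Z_0+W_{2t}). \tag{A.10}$$

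Finally, $\mathrm{Im}\,U$ is independent of $(Y,V_t)$, so $h(Y|V_t)=h(Y|U)$. By (A.7) and the nonnegativity of divergence,
$$h(Y|U)\le-E\log Q(Y|U)+\log\{\Delta(2\pi t)^{d/2}\}.$$
The result follows from (A.9) and (A.10).

**Lemma 5.** *Let $\mathcal I_t$ be the expected divergence of the conditional distribution of $V_t/\sqrt{1+t}$, given $Y$, from $N(0,I_n)$. Then $\mathcal I_1\le CN(1+b)$.*

**Proof.** Let $g(y|v)$ be the conditional density of $Y$ given $V_1=v$; it exists because $J>0$. The joint distribution of $(Z_0,V_1)$ is at most $e^b$ times the one obtained when $Z_0$ is standard normal. Under the latter, $Z_0$ given $V_1$ is $N(V_1/2,I/2)$. Lemma 2 gives $E\{g(Y|V_1)J(Z_0)\}\le e^b\Delta\pi^{-d/2}$. By Jensen's inequality,
$$h(Y|V_1)\ge E\log J(Z_0)-b-\log\Delta+\frac d2\log\pi .$$
In particular $-\infty<h(Y|V_1)\le h(Y|V_3)\le h(Y)<\infty$. Both $d$ and $\log\Delta$ are at most $N$. Lemma 4 with $t=3$ and Lemma 3 therefore give
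$$h(Y|V_3)-h(Y|V_1)\le CN(1+b).$$
Now $\mathcal I_t$ is the sum of $h(Y)-h(Y|V_t)$ and the divergence of $V_t/\sqrt{1+t}$ from $N(0,I_n)$. The latter lies in $[0,b]$. Hence $\mathcal I_1-\mathcal I_3\le CN(1+b)$.

On the other hand, $V_3/2=(V_1/\sqrt2+G')/\sqrt2$, with $G'$ standard normal and independent of $(Y,V_1)$. By (F2), $\mathcal I_3\le\mathcal I_1/2$. The two inequalities prove the lemma.

**Proof of Proposition 3.** Let $e(y)$ be a unit vector in the direction of $E\{\xi|F(G)=y\}$, and put $P_y=\sum_je_j(y)\xi_j$. For each $y$, this is a polynomial of degree at most $q$ with $EP_y^2(G)=1$. With $\ell=P_{F(G)}(G)$, the sum in the proposition is at most $E\ell^2$.

Fix $L>0$ with $\Pr(|\ell|\ge L)=e^{-b}>0$. Let $Z_0$ have the conditional distribution of $G$ given $|\ell|\ge L$. Obtain $\tilde P_y$ from $P_y$ by multiplying its Hermite part of degree $k$ by $2^{k/2}$, for each $k$. Then
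$$E\tilde P_y^2(G)\le2^q,\qquad E\{\tilde P_Y(V_1/\sqrt2)|Z_0\}=P_Y(Z_0).$$
The second part of (F3), applied conditionally on $Z_0$, gives
$$E|\tilde P_Y(V_1/\sqrt2)|^{2/q}\ge c_qL^{2/q}.$$
The first part of (F3) and the variational inequality for divergence, applied conditionally on $Y$, give
$$c_qE|\tilde P_Y(V_1/\sqrt2)|^{2/q}\le\mathcal I_1+\log2 .$$
By Lemma 5, $L^{2/q}\le C_qN(1+b)$. In other words,
$$\Pr(|\ell|\ge L)\le\exp\{1-L^{2/q}/(C_qN)\}.$$
Integration gives $E\ell^2\le C_qN^q$.

**Proof of Theorem 2.** The $\xi_j$ are orthonormal polynomials in $G$ of degree at most $q$. Put $\theta_j=E\{E(\xi_j|Y)\}^2$. Then $T(Y)=\sum_j\lambda_j\theta_j$, where $0\le\theta_j\le1$ and, by Proposition 3, $\sum_j\theta_j\le C_qN^q$. Since the $\lambda_j$ decrease, $T(Y)\le\Lambda(C_qN^q)$.

**Proof of Corollary 1.** Write $\xi=RU$, where $U=G/\|G\|$ is uniform on the unit sphere in $\mathbb R^n$, $n$ is the rank of $\mathrm{Var}(X)$, and $R$ is independent of $G$ with $ER^2=n$. Fix the value of $R$. Multiplying monomials by powers of $\|U\|^2=1$, we can write $Y_k=P_k(U)+Q_k(U)$, with $P_k$ and $Q_k$ homogeneous of degrees $D$ and $D-1$.

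Let $F$ consist of the $P_k(G)$, the $Q_k(G)$ and $\|G\|^2$. Observing $F$ is equivalent to observing $\|G\|$, $P(U)$ and $Q(U)$. Since $\|G\|$ is independent of $U$, we have $E(G|F)=\|G\|E\{U|P(U),Q(U)\}$. Proposition 3 with $q=1$ gives
$$E\|E\{U|P(U),Q(U)\}\|^2\le CdD/n .$$
Multiplying by $R^2$ and averaging over $R$, we get $E\|E(\xi|Y)\|^2\le E\|E(\xi|Y,R)\|^2\le CdD$. We conclude as in the proof of Theorem 2.

**Proof of Theorem 3.** Each $Y_k$ has degree at most $q$ in $G$. Theorem 2 with $N=dq$ gives the bound on $T(Y)$. Proposition 3, applied to each $Y_k$ alone, verifies the assumption of Lemma 1 with $K=C_q$. Hence $S(Y)\le5\Lambda(C_qd)\le C_q\Lambda(d)$. The last assertion is Example 2.
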